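# Stealth Communication over Identical Channels: Key Length and a Critical Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stealth communication under a divergence constraint is studied when the receiver and the warden have the same discrete memoryless channel with positive transition probabilities. The obfuscation is i.i.d. and the encoder may be stochastic. A message of $m$ nats is shown to need a key of order $\sqrt{m\log m}$, whatever the blocklength. For binary symmetric channels with vanishing power, the leading constant is found for all throughputs from an explicit critical value up to capacity, and it is attained by channel prefixing. At every positive throughput below the critical value, layered codes strictly beat the single-letter prefixing formula. The converses rest on a Gaussian lower bound for the tail of the information density of an arbitrary stochastic encoder.

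## I. Introduction

In covert communication, Alice sends a message to Bob while a warden, Warren, tries to decide whether she is transmitting. She can typically convey on the order of $\sqrt n$ nats in $n$ channel uses [1]–[3]. In *stealth communication* [4], Alice sends independent and identically distributed (i.i.d.) obfuscation symbols whenever she has no message, and Warren must tell these from a codeword. Lentner and Kramer [5] connected the two models through obfuscation with vanishing power (VP). For binary symmetric channels (BSCs), they showed that obfuscation energy $n^\beta$ supports on the order of $n^\beta+\sqrt n$ nats.

Such schemes may consume a secret key. None is needed if Bob's channel is better than Warren's [3], [6]. If Warren's is better, the known tradeoffs use a key proportional to the message [3], [7]. In between lies the case of identical channels, which is the model of [2]. The key formulas of [3], [5], [7]–[9] then vanish to first order. They do not say how long the key must be, or how it depends on the throughput.

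The answer involves Alice's private randomness. With a deterministic encoder, the information density of a codeword is a sum of independent terms, and the key must absorb its fluctuations. A stochastic encoder can shape these fluctuations, and the information density becomes the logarithm of an arbitrary mixture.

We consider identical discrete memoryless channels (DMCs) with positive transition probabilities, a fixed divergence budget and vanishing error probability. We prove three results.

1. For any i.i.d. obfuscation, the shortest key for a growing message of $m$ nats has order $\sqrt{m\log m}$, for all $m$ up to capacity (Theorem 1).
2. For binary inputs and VP, we give single-letter upper and lower bounds on the leading constant at every throughput (Theorem 2).
3. For BSCs and VP, the upper bound is exact *if and only if* the throughput is at least an explicit critical value (Theorem 3). Below that value we bound the constant but do not determine it.

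Sec. II fixes the model and Sec. III develops the tail bounds. Sec. IV proves the theorems, and Sec. V relates them to earlier work.

## II. Preliminaries

### A. Notation

Logarithms are natural, $\bar s=1-s$ and $[x]^+=\max(x,0)$. The channel $W$ has finite alphabets and $W(y|x)>0$ for all $x,y$. Its rows are $W_x$. An input distribution $S$ has output distribution $SW$, and $\mathcal P$ is the set of all such outputs. We write $r\cdot f=\sum_y r(y)f(y)$, and $\|\cdot\|$ is the maximum norm. By positivity,
$$D(r\|r')\asymp\|r-r'\|^2\asymp\|\log(r/r')\|^2,\qquad r,r'\in\mathcal P,\tag{1}$$
with constants that depend only on $W$. A function $a(x,y)$ is *centered* if $\sum_yW(y|x)a(x,y)=0$ for all $x$. Positive constants $c,C$ may change from line to line and never depend on $n$. The symbol $O_P$ denotes boundedness in probability.

### B. Model

When Alice obfuscates, Warren sees $Q^n$, where $Q\in\mathcal P$ may depend on $n$. A code has $M$ messages and $K$ keys. The message–key pair $J$ is uniform, and Alice draws $X^n$ from an arbitrary distribution $P_{X^n|J}$. Bob decodes from $Y^n$ and the key, with average error probability $P_e$. Warren's observation has the same distribution as $Y^n$. Put
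$$m=\log M,\qquad k=\log K,\qquad \Delta=D(P_{Y^n}\|Q^n).$$
Fix $\delta>0$. A sequence of codes is *stealthy* if $P_e\to0$ and $\limsup\Delta\le\delta$.

### C. Martingale Bounds

Let $Z_i$ be martingale differences with $|Z_i|\le C$ and conditional variances $V_i$. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ gives the standard bound (cf. [10])
$$\mathbb E\exp\Big(t\sum Z_i-\tfrac12t^2e^{C|t|}\sum V_i\Big)\le1.\tag{2}$$

Let $(J,X^n)$ have any distribution, and let $r_i=P_{Y_i|J,Y^{i-1}}\in\mathcal P$. Then $Y_i\sim r_i$ given $(J,Y^{i-1})$, and $Y_i\sim W_{X_i}$ given $(J,X^n,Y^{i-1})$. Suppose the uniformly bounded functions $f_i$ are determined by $(J,Y^{i-1})$, and apply (2) in both filtrations with small $|t|$. It follows that, for $\eta,u>0$, the sums
$$\sum f_i(Y_i),\qquad\sum r_i\cdot f_i,\qquad\sum W_{X_i}\cdot f_i\tag{3}$$
differ by at most $\eta\sum\|f_i\|^2+u$, except with probability $4e^{-cu}$. Here $c$ depends only on $\eta$ and the uniform bound.

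## III. Tail Bounds for the Information Density

### A. Reliability and Stealth Confine the Information Density

Fix a code and an event $\mathcal E$ determined by $X^n$. Define $L=L(J,Y^n)$ by
$$L(j,y^n)=\log\frac{\Pr[Y^n=y^n,\mathcal E\mid J=j]}{Q^n(y^n)}.\tag{4}$$

**Lemma 1.** For every $\gamma>0$,
$$\Pr[\mathcal E,\ L\le m-\gamma]\le P_e+e^{-\gamma},\tag{5}$$
$$\mathbb E\big[1_{\mathcal E}\,[L-m-k-1]^+\big]\le\Delta.\tag{6}$$

*Proof:* Let $\mathcal D_j$ be the decoding sets, which are disjoint for each key. The event in (5) occurs together with correct decoding with probability at most $(MK)^{-1}\sum_jMe^{-\gamma}Q^n(\mathcal D_j)\le e^{-\gamma}$.

Next let $G=P_{Y^n}(Y^n)/Q^n(Y^n)$, so that $G\ge e^L/(MK)$. Then $\Delta=\mathbb E[\log G-1+1/G]\ge\mathbb E[\log G-1]^+$, which gives (6). ∎

### B. A Gaussian Lower Bound

We now work under the law conditioned on $\mathcal E$, and we define $r_i$ under this law. The channel is unaffected, and
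$$L=L_0(J)+\sum_i\log\frac{r_i(Y_i)}{Q(Y_i)},\qquad L_0\le0.\tag{7}$$
For a centered function $a$ and an input distribution $S$, let
$$g_a(S)=\sum_{x,y}S(x)W(y|x)\,a(x,y)\log\frac{SW(y)}{Q(y)}.\tag{8}$$
This measures how $L$ responds when the noise at one position is perturbed in direction $a$. Here $S$ is the posterior of that input given *all* other outputs. An affine lower bound on $g_a$ will let us pass to the causal quantity $r_i$.

**Definition.** Fix $\Gamma\ge1$. A number $w\in[0,\Gamma]$ is *certified at* $r\in\mathcal P$ if there are a centered $a$ and functions $f,h$ of $y$, with $\|a\|^2,\|f\|^2,\|h\|\le\Gamma w$, such that for all $x$ and $S$,
$$\sum_yW(y|x)a(x,y)^2\le W_x\cdot h,\qquad r\cdot h\le w\le r\cdot f,\tag{9}$$
$$g_a(S)-SW\cdot f\ \ge\ \Gamma^{-1}\big(|Q\cdot f|+\sqrt w\,\|SW-Q\|^2\big).\tag{10}$$
The value $w=0$ is always certified.

**Lemma 2.** For each $\eta>0$ there is a $c>0$, depending only on $W,\Gamma,\eta$, with the following property. Let $w(r)$ be certified at $r$ for every $r\in\mathcal P$. Suppose that $\sigma\ge1/c$ and $u$ satisfy
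$$\Pr[L\ge u]\ge\frac1\Gamma,\qquad\Pr\Big[L\ge u-\frac{\sigma^2}\Gamma,\ \sum_iw(r_i)<\sigma^2\Big]\le e^{-\sigma^2/\Gamma}.\tag{11}$$
Then
$$\Pr[L\ge u+z\sigma]\ge c\,e^{-(1+\eta)z^2/2},\qquad0\le z\le c\sigma.\tag{12}$$

Perturbing along a stopped predictable direction goes back to Eldan and Lee [11]. The first two steps below are close to Shaposhnikov's martingale argument on the Boolean cube [12].

*Proof:* We may assume that $\eta$ is small. For a small $\theta\le\eta$, let
$$\Theta(t)=\frac1{1+e^{-\theta t}},\qquad\psi=\Theta',\qquad\phi=\Theta+\Theta'.$$
Then $|\psi'|\le\theta\psi$ and $|\psi''|\le\theta^2\psi$. Hence $\phi$ increases from 0 to 1, $|\phi'-\psi|\le\theta\psi$, and $\phi'(t+\xi)=\phi'(t)(1+O(\theta|\xi|))$ for bounded $\xi$.

*One position.* Let $(a,f,h)$ certify $w$. Put $p=SW$ and $\ell=\log(p/Q)$. We claim that, for all $S$ and $t$,
$$\sum_{x,y}S(x)W(y|x)a(x,y)\,\phi(t+\ell(y))\ \ge\ \sum_yp(y)f(y)\,\psi(t+\ell(y)).\tag{13}$$
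Since $a$ is centered, Taylor's theorem and (1) show that the left side is
$$\phi'(t)\big[g_a(S)+O(\theta\|a\|\,\|p-Q\|^2)\big].$$
Since $\psi+\psi'=\phi'$, we have
$$e^\ell\psi(t+\ell)=\psi(t)+\int_0^\ell e^\xi\phi'(t+\xi)\,d\xi=\psi(t)+\phi'(t)\big[e^\ell-1+O(\theta\ell^2)\big].$$
The right side of (13) is therefore
$$\phi'(t)\big[p\cdot f+O(\theta|Q\cdot f|)+O(\theta\|f\|\,\|p-Q\|^2)\big].$$
By (10), the claim holds once $\theta$ is small in terms of $W$ and $\Gamma$. Fix such a $\theta$.

*All positions.* Let $w_i=w(r_i)$, with certificate $(a_i,f_i,h_i)$, as long as $\sum_{j<i}w_j<\sigma^2$. Afterwards set all four to zero. Thus $\sum w_i\le\sigma^2+\Gamma$. Put $T=\sum a_i(X_i,Y_i)$.

Condition on $J$ and all outputs except $Y_i$. This fixes the $i$th certificate. The pair $(X_i,Y_i)$ then has a law $S(x)W(y|x)$, and $L$ equals a constant plus $\log(SW/Q)(Y_i)$. Summing (13) gives, for every $x$,
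$$\mathbb E[\phi(L-x)\,T]\ \ge\ \mathbb E\Big[\psi(L-x)\sum f_i(Y_i)\Big].\tag{14}$$

*The right side of (14).* Let $x\ge u$. By (9), $\sum f_i(Y_i)\ge\sum w_i+N$, where $N=\sum(f_i(Y_i)-r_i\cdot f_i)$ has $\mathbb EN^2=O(\sigma^2)$. By (3), $|N|\le\eta\sigma^2$ except with probability $e^{-c\sigma^2}$. Also, $\psi(L-x)\le e^{-\theta\sigma^2/\Gamma}$ when $L<u-\sigma^2/\Gamma$. Using (11), and Cauchy–Schwarz on the exceptional events, we obtain
$$\mathbb E\Big[\psi(L-x)\sum f_i(Y_i)\Big]\ge(1-\eta)\sigma^2\,\mathbb E\psi(L-x)-e^{-c\sigma^2}.\tag{15}$$

*The left side of (14).* The sum $T$ is a martingale for the filtration generated by $(J,X^n,Y^i)$, and $\mathbb ET^2=O(\sigma^2)$. Its conditional variances add up to at most $\sum W_{X_i}\cdot h_i$. By (3) and (9), this is at most $(1+\eta)\sigma^2$ on an event $\mathcal H$ of probability at least $1-e^{-c\sigma^2}$. By (2), $T'=T1_{\mathcal H}$ satisfies
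$$\mathbb Ee^{tT'}\le2e^{(1+2\eta)t^2\sigma^2/2},\qquad 0<t\le c.$$

Let $F(x)=\mathbb E\phi(L-x)$ and $\zeta=\sqrt{2\log(2/F)}>1$. Jensen's inequality for the measure with density $\phi(L-x)/F$ gives
$$t\,\mathbb E[\phi(L-x)T']/F\le\log(2/F)+(1+2\eta)t^2\sigma^2/2.$$
If $\zeta\le c\sigma$, we can take $t=\zeta/\sigma$ and get
$$\mathbb E[\phi(L-x)T]\le(1+\eta)\sigma\zeta F+e^{-c\sigma^2}.\tag{16}$$

*Integration.* As long as $\zeta/\sigma$ is below a small constant, the exponential terms in (15) and (16) are at most $\eta F$. Since $-F'\le(1+\theta)\mathbb E\psi(L-x)$, the bounds (14)–(16) give
$$\zeta'=\frac{-F'}{\zeta F}\le\frac{1+O(\eta)}\sigma .$$
Now $F(u)\ge1/(2\Gamma)$, so $\zeta(u+z\sigma)\le C+(1+O(\eta))z$ for $0\le z\le c\sigma$.

Finally, $\Pr[L\ge x]\ge F(x+\xi)-2e^{-\theta\xi}$ for $\xi>0$. Take $x=u+z\sigma$ and $\xi=\eta(z+1)\sigma$. If $c$ is small, the subtracted term is at most half of $F(x+\xi)$. This proves (12) with $O(\eta)$ in place of $\eta$, which suffices. ∎

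Suppose Lemma 2 applies with $u=m-\gamma$, and $z=1+(k+\gamma+1)/\sigma$ is at most $c\sigma$. Then (6) gives
$$\Delta\ge c\Pr[\mathcal E]\,\sigma\,e^{-(1+\eta)z^2/2}.\tag{17}$$

### C. Random Coding

**Lemma 3.** Let $X^n$ be i.i.d. $P_n$, where $\limsup nD(P_nW\|Q)\le\delta$. Let $U$ be finitely valued, with $U-X^n-Y^n$ a Markov chain, and put $\imath=\log(P(Y^n|U)/P(Y^n))$. Suppose that, given $(U,X^n)$:

- $\imath$ is a sum of independent, uniformly bounded terms;
- its mean is $\mu_n+O_P(\sqrt{\mu_n})$, where $\mu_n\to\infty$;
- its variance is at most $\sigma_n^2\asymp\mu_n$, with probability tending to one.

Then there is a stealthy sequence with $m\sim\mu_n$ and $k\le(1+o(1))\,\sigma_n\sqrt{\log\mu_n}$.

*Proof:* We adapt the resolvability method of [3], [13]. Drop the subscripts and let $\omega=(\log\mu)^{1/4}$. Let $\mathcal A$ be the set of $(u,x^n)$ for which the conditional mean is within $\omega\sigma$ of $\mu$ and the variance bound holds. Delete from $\mathcal A$ all $u$ with $\Pr[\mathcal A|U=u]<1/2$. Then still $\Pr[\mathcal A]\to1$. Primes denote conditioning on $\mathcal A$, so that
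$$P'(y^n|u)\le2P(y^n|u),\qquad P'(y^n)\le P(y^n)/\Pr[\mathcal A].$$
Fix $\eta>0$ and let $z^2=(1+\eta)\log\mu$. Up to rounding, take $m=\mu-3\omega\sigma$ and $k=(z+4\omega)\sigma$.

*Alice:* The codebook consists of $MK$ independent $U_j\sim P'_U$. Alice draws $X^n$ from $P'_{X^n|U}(\cdot|U_J)$.

*Bob:* Among the entries for his key, Bob looks for a unique one with $\imath\ge\mu-2\omega\sigma$.

*Reliability:* By Chebyshev's inequality, the correct entry fails with probability at most $\omega^{-2}$. Since $P'_UP'_{Y^n}\le4P_UP_{Y^n}$, some wrong entry passes with probability $O(e^{-\omega\sigma})$.

*Stealth:* Averaging the other entries inside the logarithm gives
$$\mathbb E\Delta\le\mathbb E'\log\frac{P(Y^n)}{Q^n(Y^n)}+\log\frac1{\Pr[\mathcal A]}+\mathbb E'\log\big(1+2e^{\imath-m-k}\big).$$
The first logarithm has bounded variance under $P$, by (1). So the first two terms total at most $\delta+o(1)$. For the third, use $\log(1+x)\le x^t/t$ with $t=z/\sigma$, and then (2). The result is $O(\sigma)\,e^{-(1-o(1))z^2/2}$, which tends to zero.

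By Markov's inequality, some codebook has both $P_e\to0$ and $\Delta\le\delta+o(1)$. Now let $\eta\to0$ slowly. ∎

## IV. The Length of the Key

### A. General Channels and Obfuscation

**Theorem 1.** For $\epsilon<1$ there are $c,C>0$, depending only on $W$ and $\epsilon$, such that for all $n$ and $Q\in\mathcal P$, every code with $P_e\le\epsilon$, $m\ge C$ and $k\le cm$ has
$$\Delta\ge c\sqrt m\,e^{-Ck^2/m}.\tag{18}$$
In particular, every stealthy sequence with $m\to\infty$ has $k=\Omega(\sqrt{m\log m})$.

Conversely, suppose $\limsup nD(P_nW\|Q)\le\delta$, $m_n\to\infty$ and $m_n\le nI(P_n;W)$. Then there is a stealthy sequence with $m\sim m_n$ and $k=O(\sqrt{m\log m})$.

*Proof:* For $r\in\mathcal P$, put $e=r-Q$ and define
$$W(y|x)a^0(x,y)=e(y)+C_1\|e\|\big(W(y|x)-Q(y)\big),\qquad f^0=e/Q.$$
Then $a^0$ is centered, both functions are $O(\|e\|)$, $Q\cdot f^0=0$, and $r\cdot f^0=\chi^2(r\|Q)\ge D(r\|Q)$. With $p=SW$,
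$$g_{a^0}(S)-p\cdot f^0=\sum_ye\Big(\log\frac pQ-\frac{p-Q}Q\Big)+C_1\|e\|\sum_y(p-Q)\log\frac pQ .$$
For large $C_1$, this is at least $\|e\|\,\|p-Q\|^2$. So for small $c_0$ and large $\Gamma$, the value $w(r)=c_0D(r\|Q)$ is certified by $a=c_0a^0$, $f=c_0f^0$ and $h\equiv w(r)$.

Let $\mathcal E$ be the sure event. By (1), (3) and (7), $L\le2\sum D(r_i\|Q)+m/4$ except with probability $4e^{-cm}$. Outside this exception, $L\ge m/2$ implies $\sum w(r_i)\ge c_0m/8=:\sigma^2$.

Take $e^{-\gamma}=(1-\epsilon)/2$ and $u=m-\gamma$. By (5), condition (11) holds after enlarging $\Gamma$. Now (17) gives (18).

For achievability, apply Lemma 3 with $U=X^{n'}$ and $n'=\lfloor m_n/I(P_n;W)\rfloor$. The conditional mean of $\imath$ is $\sum_{i\le n'}D(W_{X_i}\|P_nW)$. This sum has expectation $m_n+O(1)$ and variance $O(m_n)$. By (1), a constant multiple of it bounds the conditional variance. ∎

### B. Binary Inputs with VP Obfuscation

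Let the inputs be 0 and 1, with $W_0\ne W_1$. We identify an input distribution with its probability $s$ of a one, and write $W_s=\bar sW_0+sW_1$. As in [5], the obfuscation has energy $bn^\beta$ with $b\ge0$ and $0\le\beta<1$. Thus $Q=W_{t_n}$ with $t_n=bn^{\beta-1}$. The case $b=0$ is covert communication. Define
$$E_n=bn^\beta+\sqrt{2\delta n/\chi^2(W_1\|W_0)}.\tag{19}$$

As $t,t'\to0$, we have $D(W_t\|W_{t'})\sim\frac12\chi^2(W_1\|W_0)(t-t')^2$. Hence i.i.d. inputs of mean weight $E_n$ have divergence tending to $\delta$. Conversely, a code of mean weight $nt$ has $\Delta\ge nD(W_t\|Q)$, by superadditivity and convexity. So a stealthy sequence has mean weight at most $(1+o(1))E_n$.

Let $d(s)=D(W_s\|W_0)$. By Fano's inequality, the throughput $m/E_n$ is asymptotically at most $d(1)$. For $0<R\le d(1)$, define
$$V^*(R)=\inf\ \limsup_{n\to\infty}\frac{k^2}{E_n\log E_n},\tag{20}$$
where the infimum is over stealthy sequences with $\liminf m/E_n\ge R$. The shortest key thus has length about $\sqrt{V^*(R)E_n\log E_n}$.

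Write $\langle a,a'\rangle_s=\mathbb E[a(X,Y)a'(X,Y)]$ for $X\sim\mathrm{Bern}(s)$. Let
$$\Lambda_s(x,y)=\log\frac{W_s(y)}{W_0(y)}-W_x\cdot\log\frac{W_s}{W_0},\qquad v(s)=\langle\Lambda_s,\Lambda_s\rangle_s.\tag{21}$$
A *splitting* of $s\in(0,1)$ is a finitely valued random variable $S\in[0,1]$ with mean $s$. Draw $X\sim\mathrm{Bern}(S)$ and put $a_S(x,y)=\mathbb E[\Lambda_S(x,y)\mid X=x]$. This function is linear in the law of $S$, so the $a_S$ form a compact convex set $\mathcal K_s$ that contains $\Lambda_s$. Define
$$\tau(s)=\min_{a\in\mathcal K_s}\langle a,a\rangle_s\le v(s),\tag{22}$$
with $\mathcal K_s=\{\Lambda_s\}$ for $s\in\{0,1\}$.

Put $R(s)=d(s)/s$ and $V(s)=v(s)/s$, with $R(0)=V(0)=0$. Both are continuous, and $R(s)$ is strictly increasing. Our bounds are
$$\overline V(R)=\min\Big\{\sum_j\pi_jV(s_j):\ \sum_j\pi_jR(s_j)=R\Big\},\tag{23}$$
$$\underline V(R)=\sup\big\{AR-B:\ A,B\ge0,\ \ Ad(t)-Bt\le\tau(t)\text{ for all }t\in[0,1]\big\}.\tag{24}$$
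In (23), $\pi$ ranges over finitely supported distributions on $[0,1]$.

**Theorem 2.** For $0<R\le d(1)$,
$$\underline V(R)\le V^*(R)\le\overline V(R).$$
All three equal $v(1)$ at $R=d(1)$. The second inequality is strict if some minimizer in (23) gives positive weight to a point $s$ with $\tau(s)<v(s)$.

*Proof:* We treat the converse, two constructions, and the endpoint in turn.

*Certificates.* Fix a small $\eta>0$. Suppose $t\ge\eta$ and $\tau(t)\ge\eta t$, and let $a^0$ attain $\tau(t)$ in (22). It is centered and bounded by a channel constant. Since $\mathcal K_t$ is convex, every splitting of $t$ satisfies
$$\mathbb E\langle a^0,\Lambda_S\rangle_S=\langle a^0,a_S\rangle_t\ge\tau(t).$$
So the convex envelope of the Lipschitz function $s\mapsto\langle a^0,\Lambda_s\rangle_s$ is at least $\tau(t)$ at $t$. This also holds for $t=1$.

Take a supporting line of bounded slope at $t$, and lower it until its value there is $(1-\eta)\tau(t)$. Because $W_0\ne W_1$, this line has the form $s\mapsto W_s\cdot f^0$ with $f^0$ bounded. Likewise, choose a bounded $h^0$ with $W_x\cdot h^0=\sum_yW(y|x)a^0(x,y)^2$. Then $W_t\cdot h^0=\tau(t)$, and
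$$g_{a^0}(s)-W_s\cdot f^0\ge\eta^3-O(t_n)\quad\text{for all }s.$$
Hence, for large $n$, the functions $(1-\eta)a^0$, $(1-\eta)f^0$ and $(1-\eta)^2h^0$ certify $w(W_t)=(1-\eta)^2\tau(t)$. The constant $\Gamma$ depends only on $W$ and $\eta$. For all other $t$, set $w(W_t)=0$.

*Converse.* Take a stealthy sequence with $\liminf m/E_n\ge R$, and take $A,B$ feasible in (24) with $AR>B$. Let $\mathcal E=\{\sum X_i\le(1+\eta)E_n\}$. By Markov's inequality, $\Pr[\mathcal E]\ge\eta/3$ for large $n$. Condition on $\mathcal E$ and write $r_i=W_{s_i}$. The estimates that follow hold except with probability $e^{-cE_n}$.

Let $\omega_i=\min(1,s_i/\eta)$. Choose $f_i$ with $W_s\cdot f_i=\omega_is$ for all $s$ and $\|f_i\|^2\le C\omega_i^2\le C\omega_is_i/\eta$. Comparing the last two sums in (3), with $\eta^2$ in place of $\eta$, gives $\sum\omega_is_i\le(1+O(\eta))E_n$. Therefore
$$\sum_{s_i\ge\eta}s_i\le(1+O(\eta))E_n,\qquad\sum_{s_i<\eta}s_i^2\le O(\eta)E_n.\tag{25}$$

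Next apply (3) to $\log(r_i/Q)$. Its squared norm and $D(r_i\|Q)$ are both $O(s_i^2+t_n^2)$, and $nt_n^2=o(E_n)$. Moreover, $D(r_i\|Q)=d(s_i)+O(t_n)$, and only $O(E_n/\eta)$ indices have $s_i\ge\eta$. By (7) and (25),
$$L\le\sum_{s_i\ge\eta}d(s_i)+O(\eta)E_n.$$
So $L\ge(R-2\eta)E_n$ implies
$$\sum w(r_i)\ge(1-\eta)^2\sum_{s_i\ge\eta}\big(Ad(s_i)-(B+\eta)s_i\big)\ge(AR-B-C_2\eta)E_n=:\sigma^2,$$
where $C_2$ does not depend on $\eta$.

Take $\gamma=\sqrt{E_n}$ and $u=m-\gamma$. By (5), $L\ge u$ with conditional probability tending to one. Thus (11) holds for a large $\Gamma$ independent of $n$. Since $\Delta$ is bounded, (17) shows that either $k\ge cE_n$ or
$$k^2\ge(1-o(1))\,\frac{\sigma^2\log E_n}{1+\eta}.$$
Letting $\eta\to0$ gives $V^*(R)\ge AR-B$.

*Prefixing.* This scheme is a form of channel prefixing [14]. Let $\pi$ attain (23). Mark positions independently, using each label $s_j>0$ with probability $\pi_jE_n/(ns_j)$. Give the unmarked positions a label $O(E_n/n)$, chosen so that the mean label is $E_n/n$. Let $U$ be the vector of labels and draw $X_i\sim\mathrm{Bern}(U_i)$. Then $X^n$ is i.i.d. with mean weight $E_n$.

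On average, a position marked $s$ contributes $d(s)+o(1)$ to $\imath$ and $v(s)+o(1)$ to its conditional variance. The unmarked positions together contribute $O(E_n^2/n)=o(E_n)$ to each. By independence, Lemma 3 applies with $\mu_n\sim RE_n$ and $\sigma_n^2\sim\overline V(R)E_n$. Hence $V^*(R)\le\overline V(R)$.

*Layering.* Suppose a label $s$ in use has $\tau(s)<v(s)$, and let the splitting $S$ attain (22). By Cauchy–Schwarz,
$$\varrho:=\langle\Lambda_s,a_S\rangle_s-v(s)<0.$$

Divide the positions marked $s$ into consecutive groups of a fixed size $N$. Fewer than $N$ positions remain, and these are treated as before. For each group, add to $U$ an independent list of $M'$ words of length $N$, whose letters are i.i.d. copies of $S$. Alice privately picks a word $S^N$ uniformly from the list and draws $X_i\sim\mathrm{Bern}(S_i)$. Then $X^n$ has the same i.i.d. law as before.

The contribution of a group to $\imath$ increases by
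$$\Xi=\log\frac{P(Y^N\mid\text{list})}{W_s^N(Y^N)},\qquad\mathbb E\,\Xi\ge0.$$
Let $\jmath=\sum_{i\le N}\log(W_{S_i}/W_s)(Y_i)$, and take $M'=\lceil\exp(\mathbb E\jmath+\xi\sqrt N)\rceil$ for a constant $\xi$. The list is thus slightly too long to be decoded reliably.

We have $e^\Xi=e^\jmath/M'+Z$, where $Z\ge0$ comes from the other words and $\mathbb EZ\le1$. Hence
$$-[-\Xi]^+\le\Xi-[\jmath-\log M']^+\le\log(1+Z).$$
Since also $\mathbb Ee^{-\Xi}=1$, both bounds have second moments that are bounded uniformly in $N$.

The mean conditional variance of a group is at most $\mathbb E(\sum_i\Lambda_s(X_i,Y_i)+\Xi)^2+o(1)$ as $n\to\infty$. Let $(G_1,G_2)$ be centered Gaussian with the covariance matrix of $\big(\Lambda_s(X,Y),\log(W_S/W_s)(Y)\big)$. Then $\mathbb EG_1^2=v(s)$ and $\mathbb EG_1G_2=\varrho$. The central limit theorem for bounded summands and Gaussian integration by parts give
$$\begin{aligned}\lim_{N\to\infty}\frac1N\mathbb E\Big(\sum_i\Lambda_s(X_i,Y_i)+\Xi\Big)^2&=\mathbb E\big(G_1+[G_2-\xi]^+\big)^2\\&=v(s)+2\varrho\Pr[G_2>\xi]+\mathbb E\big([G_2-\xi]^+\big)^2.\end{aligned}\tag{26}$$
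The last term is $o(\Pr[G_2>\xi])$ as $\xi\to\infty$. So we can fix $\xi$, and then $N$, to make the variance per position strictly less than $v(s)$.

Given the labels, the groups are independent and their contributions are bounded. Their number fluctuates by $O_P(\sqrt{E_n})$. Lemma 3 therefore gives $V^*(R)<\overline V(R)$.

*The endpoint.* Every splitting has $\mathbb E(1-S)=1-s$, so $\tau(s)\to v(1)$ as $s\to1$. For any $\eta>0$ and all large $A$, the choice $B=Ad(1)-v(1)+\eta$ is then feasible in (24). Thus $\underline V(d(1))\ge v(1)=\overline V(d(1))$. ∎

### C. The Critical Throughput of the BSC

Let $W$ be a BSC with crossover probability $0<q<1/2$, so that $W_s(1)=q+(1-2q)s$. Define
$$\lambda(s)=\log\frac{\bar q\,W_s(1)}{q\,W_s(0)},\qquad\kappa(s)=\frac{\lambda(s)}s,\qquad\nu=\log\frac{\bar q}q.$$
Then $\Lambda_s(x,y)=\lambda(s)(y-W_x(1))$, $v(s)=q\bar q\lambda(s)^2$ and $d'=(1-2q)\lambda$. The function $\lambda$ is increasing, strictly concave on $[0,\frac12]$ and strictly convex on $[\frac12,1]$. Eliminating $s$ gives
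$$\kappa=\frac{1-2q}{q\bar q}\Big(\frac\lambda{e^\lambda-1}+q\lambda\Big),\tag{27}$$
which is strictly convex in $\lambda$.

So $\kappa$ has a unique minimizer $s_c$. Concavity of $\lambda$ gives $s_c>1/2$, and $\lambda'(1)=2\sinh\nu>2\nu=\lambda(1)$ gives $s_c<1$. Put $\kappa_c=\kappa(s_c)=\lambda'(s_c)$. The *critical throughput* is $R_c=R(s_c)$.

**Theorem 3.** Consider a BSC with $0<q<1/2$ and VP obfuscation, and let $0<R\le d(1)$. Then $V^*(R)=\overline V(R)$ if and only if $R\ge R_c$. In that range,
$$V^*\Big(\frac{d(s)}s\Big)=\frac{q\bar q\,\lambda(s)^2}s,\qquad s_c\le s\le1.\tag{28}$$

The scheme that attains (28) is simple. The message and key select about $E_n/s$ positions, and Alice sends a one in each of them with probability $s$. The proof needs an estimate of $\tau$ on both sides of $s_c$.

**Lemma 4.** For $s\ge s_c$, we have $\tau(s)=v(s)$. For $0<s<s_c$,
$$q\bar q\,\kappa_c\,s\lambda(s)\le\tau(s)<v(s).$$

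*Proof:* For a splitting of $s$, put $\alpha_x=\mathbb E[\lambda(S)|X=x]$. Then
$$\langle a_S,a_S\rangle_s=q\bar q\,(s\alpha_1^2+\bar s\alpha_0^2),\qquad\langle\Lambda_s,a_S\rangle_s=q\bar q\,\lambda(s)\,\mathbb E\lambda(S).$$

The function that equals $\kappa_cs$ up to $s_c$ and $\lambda(s)$ afterwards is a convex minorant of $\lambda$. For $s\ge s_c$, this gives $s\alpha_1^2+\bar s\alpha_0^2\ge(\mathbb E\lambda(S))^2\ge\lambda(s)^2$, as required.

For $0<s<s_c$, the splitting with values in $\{0,s_c\}$ has $\mathbb E\lambda(S)=\kappa_cs<\lambda(s)$. Moving from $\Lambda_s$ toward $a_S$ then decreases the norm, so $\tau(s)<v(s)$.

For the lower bound, take any splitting and define $t$ by $\lambda(t)=\alpha_1$. By the convexity of (27),
$$\alpha_0=\frac s{\bar s}\,\mathbb E[\kappa(S)-\lambda(S)\mid X=1]\ge\frac s{\bar s}\big(\kappa(t)-\lambda(t)\big)=\frac{s\bar t}{\bar st}\lambda(t).$$
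Therefore
$$s\alpha_1^2+\bar s\alpha_0^2\ge\frac{s\lambda(t)^2}{t'},\qquad\text{where}\quad\frac1{t'}=1+\frac{s\bar t^{\,2}}{\bar st^2}.$$
The log-odds of $t$ is the midpoint of the log-odds of $s$ and $t'$. As a function of the log-odds $x$,
$$\lambda=\log\frac{1+e^{x+\nu}}{1+e^{x-\nu}}=\int_{-\nu}^\nu\frac{d\xi}{1+e^{-x-\xi}}.$$
This is a convolution of log-concave functions, and hence is log-concave [15]. So $\lambda(t)^2\ge\lambda(s)\lambda(t')$, which also holds if $t=t'=1$. It follows that
$$s\lambda(t)^2/t'\ge s\lambda(s)\kappa(t')\ge\kappa_cs\lambda(s).\qquad∎$$

*Proof of Theorem 3:* Let $\Upsilon(t)=\kappa_c\lambda(t)$ for $t\le s_c$, and $\Upsilon(t)=\kappa(t)\lambda(t)$ for $t\ge s_c$. By Lemma 4, $q\bar q\,\Upsilon(t)\le\tau(t)/t\le V(t)$, with equality throughout for $t\ge s_c$.

Since $R(t)=(1-2q)\int_0^1\lambda(xt)\,dx$, the curve $(R(t),\Upsilon(t))$ has slope
$$A(t)=\frac{d\Upsilon/d\lambda}{(1-2q)H(t)},\qquad H(t)=\int_0^1x\,\frac{\lambda'(xt)}{\lambda'(t)}\,dx.$$
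By (27), the numerator is positive, continuous and nondecreasing. The function $H$ has three properties.

- For $t\le1/2$, we have $H(t)\ge1/2$, because $\lambda'$ decreases there.
- On $[\frac12,1]$, $H$ is nonincreasing. Indeed, $t\lambda''(t)/\lambda'(t)=t(2W_t(1)-1)\lambda'(t)$ is nonpositive up to $1/2$ and increasing afterwards. So each ratio $\lambda'(xt)/\lambda'(t)$ is nonincreasing in $t\ge1/2$.
- Integration by parts gives $H(s_c)=1-(\kappa_cs_c^2)^{-1}\int_0^{s_c}\lambda<1/2$.

Fix $s\ge s_c$. These properties show that $A(t)\le A(s)$ for $t\le s$, strictly so for $t\le1/2$, and that $A(t)\ge A(s)$ for $t\ge s$. Hence
$$\Upsilon(t)\ge A(s)R(t)-B(s)\quad\text{for all }t,\qquad B(s):=A(s)R(s)-\Upsilon(s)>0.\tag{29}$$
The pair $q\bar qA(s)$, $q\bar qB(s)$ is thus feasible in (24). This gives $\underline V(R(s))\ge V(s)\ge\overline V(R(s))$, and Theorem 2 proves (28).

Now let $R<R_c$. On $[s_c,1]$, the ratio $V(s)/R(s)$ has derivative $q\bar qB(s)R'(s)/R(s)^2>0$. So a feasible distribution in (23) that is supported on $\{0\}\cup[s_c,1]$ costs at least $R\,V(s_c)/R_c$. A mixture of 0 and a point slightly below $s_c$ costs less. Every minimizer therefore uses a point of $(0,s_c)$. There $\tau<v$ by Lemma 4, and Theorem 2 gives $V^*(R)<\overline V(R)$. ∎

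## V. Discussion

For identical BSCs, the key bound in [5] is an arbitrarily small multiple of the message length. The second-order analyses [8], [9] determine the covert message length but treat the key only to first order. Keys of length $o(\sqrt n)$ for identical Gaussian or exponential noise appear in [16]. At capacity, (28) gives
$$k\sim2\log\frac{\bar q}q\,\sqrt{q\bar q\,E_n\log E_n}.$$

Below capacity, one could use a deterministic code with less energy and spend the rest on obfuscation. This is the mixture of $s=0$ and $s=1$ in (23). Since $V(s)/R(s)$ is strictly increasing on $[s_c,1]$, private randomness inside the codeword beats this value at every $0<R<d(1)$.

Lemma 2 is related to Talagrand's convolution conjecture [17]. Building on [11], [18], the conjecture was proved on the Boolean cube in [19], reproved in [12], and extended to finite-state semigroups in [20]. The underlying estimates bound the probability that $L$ falls in a unit interval near $m$ by $O(1/\sqrt m)$. Where they apply, they combine with Lemma 1 to give $k=\Omega(\sqrt m)$. The logarithmic factor and the constant in (28) require lower bounds on polynomially small tail probabilities, with the sharp variance. Lemma 2 supplies these.

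By data processing, our converses remain valid when Bob's channel $W$ is a degraded version of Warren's. Some noise assumption is necessary, since a noiseless binary channel with uniform obfuscation needs no key.

The value of $V^*(R)$ below $R_c$ remains open, although the bounds can be close. For $q=0.1$, numerical evaluation gives $s_c\approx0.787$ and $R_c\approx0.81\,d(1)$. The bounds of Theorem 2 and Lemma 4 then locate the key length to within 2% at all smaller throughputs.
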